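# Distributed Opportunistic Scheduling with Mild Discounting: An Exact, Collusion-Resistant Equilibrium with Order-Optimal Control Effort

Claude

*Autonomous unpublished manuscript*

***Abstract*—Banchs, García-Saavedra, Serrano and Widmer proposed an algorithm for Distributed Opportunistic Scheduling (DOS) under which a selfish station gains no long-run throughput and a coalition gains no aggregate channel time. We strengthen this result in the slot-level stochastic game, with independent private channel observations and publicly observed successes. The $N$ stations discount their throughput at a common known rate $\beta$, with $N\beta$ below a constant that depends only on the lengths of a transmission and of a control interval. We give an algorithm such that ($i$) following it is an exact equilibrium from the start of every interval, after any history, ($ii$) from the initial state, each station obtains exactly its throughput under the proportionally fair random access configuration, and ($iii$) as long as one station remains honest, no individual member of any coalition can gain. The algorithm departs from the fair configuration by $O(\sqrt{N\beta})$ on discounted average. We prove that every Nash equilibrium departs from it by $\Omega(\sqrt{N\beta})$, so this order is optimal in both $N$ and $\beta$. Without discounting, a variant gives the same individual protection almost surely and, if all stations are honest, settles on the fair configuration in finite time after any history.**

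## I. Introduction

In Distributed Opportunistic Scheduling (DOS) [2], the winner of a random access contention probes its channel and sends data only if the rate it finds is high enough. The scheme needs no central scheduler, but it relies on the restraint of the stations. Any of them can take throughput from the others by contending more often or by accepting worse channels.

Banchs et al. [1] addressed this problem with the DOC algorithm. Their main result [1, Theorems 5–7] is that, when the other stations run DOC, a selfish station cannot exceed its target throughput and a coalition cannot increase its total channel time. This guarantee has three limitations. First, the argument takes the channel times of the honest stations to be identical and neglects a constant gain, so it does not cover random fluctuations or stations that prefer early throughput. Second, a coalition can still move channel time between its members [1, Fig. 10], which matters when their channels differ and they can compensate each other. Third, the target only approximates the proportionally fair point, and stability is studied through a local linearization.

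In this paper we remove these limitations. The difficulty is that a station that discounts the future tosses its contention coin only if it is exactly indifferent about the outcome. Every lucky or stolen success must therefore be paid back with interest, and collecting these debts moves the network away from its target. We determine how much movement is needed.

The closest later work is the GAS algorithm [3], which is globally stable and deters a selfish station in the long run, in a mean-throughput model of 802.11. The ADOS mechanism [4] adapts the DOS parameters of cooperative stations. For slotted random access, Phan et al. [5] obtain approximate equilibria with near-optimal throughput. Xiao and van der Schaar [6] obtain exact discounted equilibria for spectrum sharing, in which users take turns instead of contending. Our contributions, for $N\beta$ below a constant, are the following:

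1) We obtain an exact equilibrium of the stochastic game with discounting, whereas [1] and [3] bound long-run throughput and [5] leaves a small gain to the deviator. Honest stations reconfigure once per interval, while selfish ones may do so in every slot.
2) We bound the throughput of each member of any coalition of up to $N-1$ stations, whereas [1] bounds only their aggregate channel time.
3) We can enforce either the target of [1] or the exact proportionally fair configuration, whereas [1] and [4] approximate the optimal success probability by $1/e$.
4) We show that the least displacement from the target at an equilibrium is $\Theta(\sqrt{N\beta})$, with constants independent of $N$ and of the channel distributions, and that our algorithm attains this order.

We also treat the undiscounted case, where we prove global convergence with probability one.

Several ingredients come from earlier work. Channel time and its relation to the threshold are from [1]. Using promised utility as a state variable is due to [7], and is also the method of [6]. Fixing an opponent's payoff so as to make it indifferent is the idea behind belief-free and equalizer strategies [8], [9]; related strategies were applied to spectrum sharing in [10]. Square-root laws in the discount rate are known for the convergence of equilibrium *payoffs* [11]–[13], including martingale bounds for private strategies [12]. Our law concerns the *configuration* being played, and it is uniform in the number of players.

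Section II gives the model and the target configurations. Section III presents the algorithm, which we call *Distributed Opportunistic scheduling with Balances* (DOB). Section IV studies its stability and Section V its incentives. Section VI proves the lower bound, and Section VII concludes.

## II. Analysis and Optimal Configuration

### A. System Model

We use the model of [1], [2], with $N\ge2$ saturated stations and the mini slot as the unit of time. Round $n=0,1,\dots$ starts at time $\theta_n$, where $\theta_0=0$. In each round, every station either contends or stays silent. A station *wins* if it is the only one to contend.

The winner $i$ privately observes a rate $R_i\ge0$, drawn independently of the past from a distribution with $0<ER_i<\infty$. It then decides whether to transmit for a time $\mathcal T>0$. If it does, it sends $b_i(n)=\mathcal TR_i$ bits and the round lasts $d_n=1+\mathcal T$. In all other cases no bits are sent and $d_n=1$. All stations observe who won and whether it transmitted, which is the information needed to measure channel times in [1].

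A strategy specifies these two decisions, possibly at random, as a function of the public outcomes and of the station's own actions and observations. Stations randomize independently, except that we allow the members of a coalition to share their observations and random numbers. For a discount rate $\beta>0$, the utility of station $i$ is

$$U_i=\beta\,E\sum_{n\ge0}e^{-\beta\theta_n}b_i(n).\tag{1}$$

Discounting continuously during a transmission would only multiply (1) by a constant.

### B. Throughput Analysis

A *configuration* consists of an access probability $p_i$ and a transmission rule for each station. Let $q_i$ be the probability that station $i$ transmits after winning, $T_i=1+\mathcal Tq_i$ its mean holding time, and $l_i$ its mean number of bits per win. The probability $\pi_i$ that it wins, the mean round duration $D$ and its throughput $r_i$ are

$$\pi_i=p_i\prod_{j\ne i}(1-p_j),\qquad D=1+\mathcal T\sum_j\pi_jq_j,\qquad r_i=\frac{\pi_il_i}{D}.\tag{2}$$

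A rule with threshold $\bar R_i$ transmits when $R_i>\bar R_i$ and not when $R_i<\bar R_i$; ties may be randomized. We call a configuration *balanced* if each station uses a threshold $\bar R_i>0$ and there are numbers $\kappa_i>1$ such that

$$\mathcal T\,E(R_i-\bar R_i)^+=\kappa_i\bar R_i,\qquad \pi_i(\kappa_i+\mathcal Tq_i)=\frac DN.\tag{3}$$

In a balanced configuration all $\pi_i$ are positive, so $0<p_i<1$. Moreover,

$$l_i=\bar R_i(\kappa_i+\mathcal Tq_i),\qquad r_i=\bar R_i/N.\tag{4}$$

### C. Optimal configuration

The target of [1, Eqs. (11), (12), (18)] is defined by three conditions: the first equation of (3) holds with $\kappa_i=e$, $\sum_i\pi_i=1/e$, and $\pi_i(e+\mathcal Tq_i)$ does not depend on $i$. These last quantities then sum to $D$, so that target is balanced. The next theorem shows that the exact optimum is balanced too. Its key identity (5) is the DOS counterpart of the equal airtime property of 802.11 [14].

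**Theorem 1.** *There is a configuration that maximizes $\sum_i\log r_i$. Every such configuration is balanced, with $1+\alpha\le\kappa_i\le\alpha^{-2}$, where $\alpha=1/(2+2\mathcal T)$.*

*Proof:* For given $q_i$, the largest value of $l_i$ is $\mathcal TG_i(q_i)$, where $G_i(q)$ is the integral of the quantile function of $R_i$ over $[1-q,1]$. This function is continuous and concave. Hence $\prod_ir_i$ attains a positive maximum, at which $0<p_i<1$, $q_i>0$ and $l_i=\mathcal TG_i(q_i)$.

Let $v_i=1-N\mathcal T\pi_iq_i/D$, so that $\sum_iv_i=N/D$. Stationarity in $p_i$ reads $v_i/p_i=\sum_{j\ne i}v_j/(1-p_i)$, that is, $v_i=Np_i/D$. Therefore

$$p_i+\mathcal T\pi_iq_i=D/N,\qquad \sum_ip_i=1.\tag{5}$$

This gives the second equation of (3), with $\kappa_i=p_i/\pi_i=\prod_{j\ne i}(1-p_j)^{-1}$.

Next set $\bar R_i=Nr_i$. Moving $q_i$ slightly towards any $q\in[0,1]$ cannot increase the objective. By concavity of $G_i$, this gives $G_i(q)-G_i(q_i)\le\bar R_i(q-q_i)$. Thus the rule of station $i$ maximizes $l_i/\mathcal T-\bar R_iq_i$ among all rules. It is therefore a rule with threshold $\bar R_i$, and

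$$\mathcal TE(R_i-\bar R_i)^+=l_i-\mathcal T\bar R_iq_i=\bar R_i\Big(\frac D{N\pi_i}-\mathcal Tq_i\Big)=\kappa_i\bar R_i.$$

Finally, (5) gives $p_j\ge1/(N(1+\mathcal T))$, so $1-p_i=\sum_{j\ne i}p_j\ge\alpha$ and $\kappa_i\ge1+\alpha$. Concavity of $\log(1-p)$ on $[0,1-\alpha]$ gives $1-p_j\ge\alpha^{2p_j}$, and hence $\kappa_i\le\alpha^{-2}$. ∎

The two targets can differ considerably. For $N=2$, (5) gives a success probability of at least $1/2$, rather than $1/e$.

From now on we fix a balanced *target*. Its parameters carry a star, except for $\bar R_i$ and $\kappa_i$, which always refer to it. Define

$$C=\mathcal T+\max_i\kappa_i,\quad \Lambda=\prod_j\frac1{1-p_j^*},\quad \gamma=\min\Big\{\min_i\kappa_i-1,\ \frac1{3\Lambda}\Big\},\quad \varepsilon=\frac\gamma C<\frac13.\tag{6}$$

We have

$$\frac1{NC}\le\pi_i^*\le\frac{D^*}N\le\frac CN,\qquad \frac{p_i^*}{1-p_i^*}=\Lambda\pi_i^*,\qquad\Lambda\le4C^2.\tag{7}$$

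The first two statements follow from (2) and (3). The last follows from

$$\Lambda=\prod_j(1+\Lambda\pi_j^*)\ge\Lambda^2\sum_{i<j}\pi_i^*\pi_j^*\ge\frac{\Lambda^2}{4C^2}.$$

Consequently, for the target of [1] and for that of Theorem 1, $C$ and $1/\varepsilon$ are bounded in terms of $\mathcal T$ alone.

### D. Displacement

We measure the distance of a configuration from the target by

$$\xi=\min\Big\{1,\ \sum_i|p_i-p_i^*|+\frac1N\sum_i\Big(\Big|\frac{T_i}{T_i^*}-1\Big|+\Big|\frac{l_i}{l_i^*}-1\Big|\Big)\Big\}.\tag{8}$$

Given the histories of all stations, a strategy profile prescribes a configuration for round $n$, at some distance $\xi_n$. The *displacement* of the profile is

$$\Delta=\beta E\sum_ne^{-\beta\theta_n}\xi_n .$$

This is our measure of control effort.

## III. DOB Algorithm

### A. Rationale behind the algorithm

We charge the winner $i$ of round $n$ a *channel time* $c_i(n)=\kappa_i+d_n-1$, and the other stations zero. For $\kappa_i=e$ this is the definition of [1]. Note that $c_i(n)\le C$ and $d_n\le C$. The following lemma shows that limiting channel time is enough to limit throughput.

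**Lemma 1.** *If station $i$ wins round $n$, then*

$$b_i(n)-\bar R_ic_i(n)\le\mathcal T(R_i-\bar R_i)^+-\kappa_i\bar R_i,\tag{9}$$

*with equality under the target rule. Hence, for any strategies, $b_i(n)-\bar R_ic_i(n)$ has nonpositive mean given the past, and zero mean if station $i$ uses the target rule.*

*Proof:* If $x\in\{0,1\}$ indicates a transmission, the left side is $\mathcal Tx(R_i-\bar R_i)-\kappa_i\bar R_i$. The right side has mean zero by (3), and $R_i$ is independent of the past and of the contention. ∎

DOB gives each station an account that receives $1/N$ units of channel time per unit of time and bears interest at rate $\beta$. As long as the balance stays bounded, the discounted channel time of the station is fixed in advance. The algorithm thus has to keep all balances bounded, on every sample path, while rarely leaving the target.

### B. Algorithm design

Rounds are grouped into intervals of $K\ge1$ rounds. Let $W=KC$, which bounds both the duration of an interval and the total channel time charged in it. Note that $\gamma K=\varepsilon W$. The algorithm has one parameter $H$, and we assume that

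$$H\ge6W/\varepsilon,\qquad N\beta H\le\varepsilon/36.\tag{10}$$

Such an $H$ exists whenever $N\beta\le\varepsilon^2/(216W)$.

Each station computes the balances $B_1,\dots,B_N$, initially zero, from the public outcomes. After round $n$ it sets

$$Y_i=B_i-c_i(n),\qquad B_i\leftarrow Y_i+g(d_n)\Big(\frac1N+\beta Y_i\Big),\tag{11}$$

where $g(d)=(e^{\beta d}-1)/\beta$, and $g(d)=d$ if $\beta=0$. We call the last term in (11) the *credit*.

An honest station always uses its target transmission rule. At the start of an interval, it sets its access probability for the whole interval by the first case that applies.

- **Blocking:** if $\sum_iB_i<-\gamma NH$, every station uses $p_i=1$.
- **Refund:** if $\max_iB_i>H$, the station with the largest balance (the lowest index in a tie) uses $p_i=1$ and the others stay silent. We call this station the *holder*.
- **Normal:** otherwise, the stations in $S=\{i:B_i<-H\}$ stay silent and the others use $p_i^*$.

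An interval is *irregular* if somebody wins while blocking, if the holder fails to win some round of a refund, or if a station of $S$ wins in a normal interval. At the end of an irregular interval, all balances are *reset* to $-2H$. When all stations are honest, every interval is regular.

## IV. DOB Analysis

We first show that the balances are bounded whatever the stations do. We then bound the displacement when all of them are honest.

### A. Stability analysis

Consider an interval with initial balances $B_i$, duration $d$ and total channel times $t_i$. Let

$$V=\sum_iB_i^2,\qquad X=\sum_iB_i\Big(\frac dN-t_i\Big),$$

and let $V^+$ be the value of $V$ at the start of the next interval.

**Lemma 2.** *In a regular blocking or refund interval, $X\le-\varepsilon WH$. If all stations are honest, then in any interval $E[X\mid B]\le-\varepsilon WH\xi$, where $\xi$ is the distance (8) of the configuration in use.*

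*Proof:* In a regular blocking interval, $d=K$ and all $t_i=0$, so $X\le-\gamma KH$. In a regular refund interval with holder $k$, we have $t_k=d+K(\kappa_k-1)$. Since $B_k$ is the largest balance, $X\le B_k(d-t_k)\le-\gamma KH$. As $\xi\le1$, only normal intervals remain.

Let $\lambda=\prod_{j\in S}(1-p_j^*)^{-1}\ge1$. A station $i\notin S$ wins a round with probability $\lambda\pi_i^*$, so by (3) its mean charge per round is $\lambda D^*/N$. The mean round duration $D_S$ satisfies

$$0\le\lambda D^*-D_S=\lambda-1+\lambda\mathcal T\sum_{j\in S}\pi_j^*q_j^*\le\lambda\sum_{j\in S}(p_j^*+\mathcal T\pi_j^*q_j^*)\le\lambda\Lambda D^*\frac{|S|}N,$$

where the last step uses $p_j^*\le\Lambda\pi_j^*$ and (3). Since $\sum_iB_i\ge-\gamma NH$,

$$\frac{E[X\mid B]}K=-\frac{\lambda D^*-D_S}N\sum_iB_i+\frac{\lambda D^*}N\sum_{i\in S}B_i\le-(1-\gamma\Lambda)\lambda HD^*\frac{|S|}N.\tag{12}$$

Finally, $\xi\le\sum_{j\in S}p_j^*\le\Lambda D^*|S|/N$ and $\gamma\Lambda\le1/3$. The right side of (12) is therefore at most $-\gamma H\xi$. ∎

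**Theorem 2.** *Assume (10). Whatever the stations do, all credits are positive, and at the start of every interval:*

*(a) either $\min_iB_i\ge-H-W$, or all balances are equal and at least $-2H$;*

*(b) $V\le4NH^2$.*

*Moreover, every regular interval satisfies*

$$V^+\le V+2X+\eta,\qquad\text{where }\ \eta=18N\beta H^2W+3W^2\le\varepsilon WH.\tag{13}$$

*Proof:* The bound on $\eta$ follows from (10). Let $J$ be the number of consecutive regular blocking or refund intervals that immediately precede the current one. We prove by induction over intervals that (a) holds together with

$$V\le4NH^2-J\varepsilon WH,\qquad \max_iB_i\le2H+2JW/N.\tag{14}$$

This is true initially. Assume that it is true now. Since $V\ge0$, we have $J\le4NH/(\varepsilon W)$, and so $-2H\le B_i\le2H+8H/\varepsilon$.

We claim that in each round $n$ of the interval, every credit lies in $(0,2d_n/N]$. If this holds in the earlier rounds of the interval, then $Y_i$ is within $W$ of the initial balance $B_i$. Thus $|Y_i|\le9H/\varepsilon$ and $N\beta|Y_i|\le1/4$. Also $\beta d_n\le1/4$, so

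$$d_n\le g(d_n)\le d_n(1+\beta d_n)\le5d_n/4.$$

The claim follows. The same estimates show that the credit differs from $d_n/N$ by at most $\beta d_n(2|B_i|+3W)$.

Before any reset, the change of balance over the interval is therefore $u_i=d/N-t_i+w_i$, with $|w_i|\le\beta W(2|B_i|+3W)$. Using $V\le4NH^2$ and $6W\le H$,

$$\Big|\sum_iB_iw_i\Big|\le\beta W\big(2V+3W\sqrt{NV}\big)\le9N\beta H^2W.$$

The vector $u$ is the difference of the nonnegative vectors of credits and charges, so $\|u\|^2\le N(2W/N)^2+W^2\le3W^2$. Expanding $\|B+u\|^2$ gives (13).

To close the induction, note that (a) implies $\min_iB_i\ge-H-W$ unless the interval is blocking. There are three cases.

- After an irregular interval, all balances equal $-2H$. Then (a) and (14) hold with $J=0$.
- In a regular normal interval, only stations with $B_i\ge-H$ are charged. All balances end in $[-H-W,H+W]$, so (a) and (14) hold with $J=0$.
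- In a regular blocking interval all balances rise, and equal balances remain equal. In a regular refund interval the holder stays above $H-W$ and the other balances rise. Both preserve (a). By Lemma 2 and (13), $V$ falls by at least $\varepsilon WH$, while no balance rises by more than $2W/N$. So (14) holds with $J+1$. ∎

### B. Steady state analysis

**Theorem 3.** *Assume (10). Suppose that, after an arbitrary history, all stations are honest from the start of some interval. Then the expected average of $\xi$ over the next $m$ intervals is at most*

$$\delta+\frac V{2\varepsilon WHm},\qquad\text{where }\ \delta=\frac1\varepsilon\Big(9N\beta H+\frac{3W}{2H}\Big)\tag{15}$$

*and $V\le4NH^2$ is evaluated at the starting point. If $0<N\beta\le\varepsilon^2/(216W)$, the choice $H=\sqrt{W/(6N\beta)}$ satisfies (10), and honest play from the initial state has*

$$\Delta\le\frac{8\sqrt W}\varepsilon\sqrt{N\beta}.$$

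*Proof:* Lemma 2 and (13) give $E[V^+-V\mid B]\le\eta-2\varepsilon WH\xi$. Summing over $m$ intervals yields (15), since $\delta=\eta/(2\varepsilon WH)$.

The stated $H$ satisfies (10) by substitution, and gives $\delta=3\sqrt{6N\beta W}/\varepsilon$. Initially $V=0$, and $\xi_n$ is constant within each interval. Hence $\sum_{n<s}E\xi_n\le s\delta$ for every $s$. Using $\theta_n\ge n$ and summation by parts,

$$\Delta\le\frac{\beta\delta}{1-e^{-\beta}}\le(1+\beta)\delta .$$

The result follows because $3\sqrt6\,(1+\beta)<8$. ∎

## V. Game Theoretic Analysis

We now let stations deviate. The utility after a history is given by (1), with time counted from the end of that history.

### A. Single selfish station

The following theorem is our counterpart of [1, Theorem 5]. It has no error term, and it needs only one honest station.

**Theorem 4.** *Let $\beta>0$ and assume (10). Consider any history that ends at the start of an interval, with balances $B$, and any station $k$.*

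*(a) If some station other than $k$ is honest from then on, then, whatever the remaining stations do,*

$$U_k\le r_k^*(1+N\beta B_k).\tag{16}$$

*(b) If station $k$ uses its target transmission rule and almost surely no further interval is irregular, then (16) holds with equality.*

*Proof:* Under the hypothesis of (a), a reset never raises the balance of $k$. Indeed, in a blocking interval the honest station always contends, so $k$ cannot win, and its balance rises from a value of at least $-2H$. In any other interval its balance starts at $-H-W$ or more, by Theorem 2(a). Before the reset it is then at least $-H-2W\ge-2H$.

Let $A(n)$ be the balance of $k$ at the start of round $n$, plus $1/(N\beta)$. By (11) and the previous paragraph,

$$A(n+1)\le e^{\beta d_n}\big(A(n)-c_k(n)\big),$$

with equality when there is no reset. Equivalently,

$$e^{-\beta\theta_n}c_k(n)\le e^{-\beta\theta_n}A(n)-e^{-\beta\theta_{n+1}}A(n+1).$$

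By Theorem 2(b), $A(n)$ is bounded at the starts of intervals. Summing, we obtain on every sample path

$$\sum_ne^{-\beta\theta_n}c_k(n)\le B_k+\frac1{N\beta}.$$

Since $\theta_n$ is determined by the past, Lemma 1 gives $U_k\le\bar R_k(\beta B_k+1/N)$. By (4), this is (16). Under the hypotheses of (b) there is no reset, and each of these inequalities is an equality. ∎

**Corollary 1.** *Let $\beta>0$ and assume (10). The profile in which all stations play DOB is a Nash equilibrium from the start of every interval, after any history. From the initial state it gives $U_i=r_i^*$ for all $i$.*

*Proof:* Honest play attains (16) by Theorem 4(b), and no deviation exceeds it by Theorem 4(a). Initially $B=0$. ∎

This is subgame perfection in the sense of [1], where the stages are the intervals. For $K=1$ it holds after every round, so DOB is then a perfect public equilibrium of the slot-level game. The equilibrium is not strict, as is unavoidable when stations randomize.

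Part (b) also protects the victims of a hidden deviation. If a station cheats on its access probability without causing an irregular interval, the honest stations lose no utility.

### B. Multiple selfish stations

**Corollary 2.** *Let $\beta>0$ and assume (10). Suppose that at most $N-1$ stations deviate jointly from the start of any interval, and that the rest are honest. Then no deviating station obtains a larger utility than it would if all stations played DOB.*

*Proof:* Apply Theorem 4(a) to each member of the coalition, and Theorem 4(b) to honest play. ∎

In particular, the coalition cannot increase any nonnegative weighted sum of its members' utilities, so side payments do not help it. Under DOC, one member can gain at the expense of another [1, Section VI-D].

### C. Stations that do not discount

For the long-run criterion of [1], we run DOB with $\beta=0$ and use $H_m=6W/\varepsilon+m^{4/5}$ in interval $m$.

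**Theorem 5.** *With this variant, the following hold almost surely after any history that ends at the start of an interval.*

*(a) If some station other than $k$ is honest, then $\limsup_s\theta_s^{-1}\sum_{n<s}b_k(n)\le r_k^*$.*

*(b) If all stations are honest, they use exactly the target configuration in all but finitely many intervals, and the throughput of each station $k$ converges to $r_k^*$.*

*Proof:* Credits now equal $d_n/N$. Lemma 2 concerns a single interval, so it still applies. Property (a) of Theorem 2 also persists: its proof needs only positive credits that keep equal balances equal, and the property survives an increase of $H$.

For (a), resets do not raise $B_k$, as in Theorem 4, and $B_k\ge-2H_m$ at the start of interval $m$. Hence

$$\sum_{n<s}c_k(n)\le\theta_s/N+o(s).$$

Over the successive wins of $k$, the right sides of (9) are i.i.d. with mean zero. By the strong law of large numbers, their sum up to round $s$ is $o(s)$. Since $\theta_s\ge s$, the claim follows from (4).

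For (b), we have $V^+-V=2X+\|u\|^2$, where $E[X\mid B]\le0$, $\|u\|^2\le3W^2$ and $X^2\le3W^2V$. Writing $V_m$ for the value at the start of interval $m$, we get $EV_m=O(m)$ and

$$EV_{m+1}^2\le EV_m^2+30W^2EV_m+18W^4.$$

Thus $EV_m^2=O(m^2)$ and $P(V_m>\gamma^2H_m^2)=O(m^{-6/5})$. By the Borel–Cantelli lemma, eventually $|B_i|\le\gamma H_m$ for all $i$. From then on, every interval is normal with $S=\emptyset$. There are no resets, so $\sum_{n<s}c_k(n)=\theta_s/N+o(s)$, and (9) holds with equality. This gives the limit $r_k^*$. ∎

## VI. Performance Evaluation

With discounting, DOB keeps correcting the configuration. We now compare its displacement with that of every other equilibrium of the game of Section II-A, including those whose strategies depend on private histories.

**Theorem 6.** *Fix a balanced target, let $c_0=1/(7680\,e\,C^6)$, and suppose that $0<\beta\le(c_0/C)^2$. Then every Nash equilibrium satisfies*

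$$\Delta\ge c_0\min\{1,\sqrt{N\beta}\}.$$

*Proof:* We may assume $\Delta\le1/(200C^2)$, since otherwise the claim holds. We show that a small displacement keeps the expected rewards nearly constant, while indifference forces them to fluctuate.

*Step 1: expected rewards.* Let $\psi(d)=(1-e^{-\beta d})/\beta$ and

$$z_k(n)=b_k(n)/\bar R_k-\psi(d_n)/N.$$

Since $\sum_ne^{-\beta\theta_n}\psi(d_n)=1/\beta$, maximizing $U_k$ is the same as maximizing $E\sum_ne^{-\beta\theta_n}z_k(n)$. Let $F_k(n)$ be the mean of $z_k(n)$ given the histories of all stations. By (3) and (4), in terms of the configuration used in round $n$,

$$F_k(n)=\frac{\pi_kl_k-\pi_k^*l_k^*}{\bar R_k}+\frac{D^*-D}N+\frac{D-E\psi(d_n)}N,$$

where the last expectation is also conditional on these histories.

Coupling the contention decisions gives $\sum_k|\pi_k-\pi_k^*|\le2\sum_k|p_k-p_k^*|$. Lemma 1 gives $l_k\le C\bar R_k$. Together with (3), (4) and (7), this yields

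$$\sum_k\frac{|\pi_kl_k-\pi_k^*l_k^*|}{\bar R_k}\le2C\sum_k|p_k-p_k^*|+\frac CN\sum_k\Big|\frac{l_k}{l_k^*}-1\Big|.$$

The same bound holds for $|D-D^*|$ with $T_k/T_k^*$ in place of $l_k/l_k^*$. Also, $0\le d_n-\psi(d_n)\le\beta C^2$. Hence

$$\sum_k|F_k(n)|\le4C\xi_n+\beta C^2.\tag{17}$$

When $\xi_n=1$, this holds because the left side never exceeds $2C$. Setting $\mu_k=E\sum_ne^{-\beta\theta_n}|F_k(n)|$, we obtain

$$\sum_k\mu_k\le4C\Delta/\beta+2C^2.\tag{18}$$

*Step 2: indifference.* Fix $k$, and let $\mathcal F_n$ be its information at the start of round $n$. Define

$$f_n=E[z_k(n)\mid\mathcal F_n],\qquad M_n=E\Big[\sum_{s\ge0}e^{-\beta\theta_s}f_s\ \Big|\ \mathcal F_n\Big].$$

Then $M_n$ is a martingale, and $E|M_n|\le\mu_k$ because $f_s=E[F_k(s)\mid\mathcal F_s]$.

Let $I_n\in\{0,1\}$ indicate whether $k$ contends in round $n$. Almost surely on the event $0<p_k<1$, both values of $I_n$ give the same conditional mean of $\sum_{s\ge n}e^{-\beta\theta_s}z_k(s)$. Otherwise $k$ would gain by taking the better action with certainty and then resuming its strategy. The effect of $I_n$ on the later rounds therefore cancels its effect on round $n$:

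$$y(I_n):=E[M_{n+1}-M_n\mid\mathcal F_n,I_n]=e^{-\beta\theta_n}\big(f_n-E[z_k(n)\mid\mathcal F_n,I_n]\big).\tag{19}$$

Set $m=\lceil1/(\beta C)\rceil$ and $\nu=1/(2NC)$. For $n<m$ we have $e^{-\beta\theta_n}\ge1/e$. Define the $\mathcal F_n$-measurable event

$$\Gamma_{k,n}=\{|f_n|\le1/(4N)\ \text{ and }\ |p_k-p_k^*|\le\nu\},$$

where $p_k$ is the access probability in round $n$. By (7), $p_k^*\ge\pi_k^*\ge2\nu$, and $1-p_k^*\ge\pi_j^*\ge2\nu$ for $j\ne k$. On $\Gamma_{k,n}$ we thus have

$$p_k\ge\nu,\qquad \frac{p_k}{1-p_k}\le3\Lambda\pi_k^*\le\frac{12C^3}N.$$

A silent station has $z_k(n)\le-\psi(1)/N\le-1/(2N)$, so (19) gives $y(0)\ge1/(4eN)$ on $\Gamma_{k,n}$. Since $p_ky(1)+(1-p_k)y(0)=0$, on this event

$$|y(1)|\ge a:=\frac1{48eC^3}.$$

*Step 3: accumulated fluctuations.* Let $h=a\max\{1,\sqrt{\nu m}\}$. Define $\phi(x)=x^2/(4h)$ for $|x|\le2h$, and $\phi(x)=|x|-h$ otherwise. This function is convex, with $0\le\phi(x)\le|x|$. For $|x|\le h$ and $|y|\ge a$, it satisfies

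$$\phi(x+y)-\phi(x)-\phi'(x)y\ge a^2/(4h).$$

Jensen's inequality, conditionally on $(\mathcal F_n,I_n)$, then gives for $n<m$

$$E[\phi(M_{n+1})\mid\mathcal F_n]\ge\phi(M_n)+\frac{\nu a^2}{4h}\,\mathbf 1\{\Gamma_{k,n},\ |M_n|\le h\}.$$

Summing over $n$ and using $P(|M_n|>h)\le\mu_k/h$,

$$\mu_k\ge E\phi(M_m)\ge\frac{\nu a^2}{4h}\Big(\sum_{n<m}P(\Gamma_{k,n})-\frac{m\mu_k}h\Big).$$

As $\nu a^2m\le h^2$, we conclude that

$$\mu_k\ge\frac{\nu a^2}{5h}\sum_{n<m}P(\Gamma_{k,n}).\tag{20}$$

*Step 4: summing over stations.* At most $\xi_n/\nu$ stations have $|p_k-p_k^*|>\nu$; this is also true when $\xi_n=1$, since $1/\nu\ge N$. Markov's inequality and (17) give

$$\sum_k\big(1-P(\Gamma_{k,n})\big)\le N\big(18C\,E\xi_n+4\beta C^2\big).$$

Moreover, $\sum_{n<m}E\xi_n\le e\Delta/\beta\le eCm\Delta$. Our bounds on $\Delta$ and $\beta$ give $18eC^2\Delta+4\beta C^2\le1/2$. Hence $\sum_k\sum_{n<m}P(\Gamma_{k,n})\ge Nm/2$. By (20) and $\nu m\ge1/(2C^2N\beta)$,

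$$\sum_k\mu_k\ge\frac{Na}{10}\min\{\nu m,\sqrt{\nu m}\}\ge\frac a{20C^2\beta}\min\{1,\sqrt{N\beta}\}.$$

Comparing with (18) yields $\Delta\ge2c_0\min\{1,\sqrt{N\beta}\}-C\beta/2$. The theorem follows because $C\beta\le c_0\sqrt\beta\le c_0\min\{1,\sqrt{N\beta}\}$. ∎

**Corollary 3.** *Take the target of [1] or that of Theorem 1, and let $N\beta>0$ be below a sufficiently small constant. Then the infimum of $\Delta$ over all Nash equilibria is $\Theta(\sqrt{N\beta})$, and DOB attains this order. All constants depend only on $\mathcal T$ and $K$.*

*Proof:* Combine Corollary 1 with Theorems 3 and 6, recalling that $C$ and $1/\varepsilon$ are bounded in terms of $\mathcal T$. ∎

Theorem 6 also shows that the restriction on $N\beta$ has the right form. For small $\beta$, no equilibrium can have vanishing displacement unless $N\beta$ tends to zero.

## VII. Conclusions

We have shown that the proportionally fair DOS throughputs can be sustained by an exact equilibrium of the discounted stochastic game, provided that $N\beta$ is below a constant. A single honest station is enough to deny a gain to each of the others. The network departs from the fair configuration by order $\sqrt{N\beta}$, and no equilibrium achieves a smaller order.

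The results assume independent rate observations, error-free observation of the winners, and a known number of stations and discount rate. DOB takes the target as an input, whereas DOC adjusts its access probabilities by feedback. As in [1], fairness is optimized over fixed random access configurations, and not over collision-free schedules. We have not optimized the constants or evaluated the algorithm by simulation.

## References

[1] A. Banchs, A. García-Saavedra, P. Serrano, and J. Widmer, "A game theoretic approach to distributed opportunistic scheduling," arXiv:1107.4452, 2011.

[2] D. Zheng, W. Ge, and J. Zhang, "Distributed opportunistic scheduling for ad hoc networks with random access: an optimal stopping approach," *IEEE Transactions on Information Theory*, vol. 55, no. 1, 2009.

[3] A. Banchs, J. Ortin, A. Garcia-Saavedra, D. J. Leith, and P. Serrano, "Thwarting selfish behavior in 802.11 WLANs," arXiv:1311.6280, 2013.

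[4] A. Garcia-Saavedra, A. Banchs, P. Serrano, and J. Widmer, "Adaptive mechanism for distributed opportunistic scheduling," arXiv:1412.4535, 2014.

[5] K. T. Phan, J. Park, and M. van der Schaar, "Near-optimal deviation-proof medium access control designs in wireless networks," arXiv:1006.3782, 2010.

[6] Y. Xiao and M. van der Schaar, "Dynamic spectrum sharing among repeatedly interacting selfish users with imperfect monitoring," arXiv:1201.3328, 2012.

[7] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, no. 5, 1990.

[8] J. C. Ely and J. Välimäki, "A robust folk theorem for the prisoner's dilemma," *Journal of Economic Theory*, vol. 102, no. 1, 2002.

[9] W. H. Press and F. J. Dyson, "Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent," *Proceedings of the National Academy of Sciences*, vol. 109, no. 26, 2012.

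[10] A. Al Daoud, G. Kesidis, and J. Liebeherr, "An iterated game of uncoordinated sharing of licensed spectrum using zero-determinant strategies," arXiv:1401.3373, 2014.

[11] J. Hörner and S. Takahashi, "How fast do equilibrium payoff sets converge in repeated games?" *Journal of Economic Theory*, vol. 165, pp. 332–359, 2016.

[12] T. Sugaya and A. Wolitzky, "Performance feedback in long-run relationships: a rate of convergence approach," working paper, 2023.

[13] T. Kawahara, "The chip strategies approximately achieve efficiency at the optimal rate," working paper, 2019.

[14] A. Checco and D. J. Leith, "Proportional fairness in 802.11 wireless LANs," *IEEE Communications Letters*, vol. 15, no. 8, 2011.
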